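# Which Kernels Represent Every Smooth PSD-Valued Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel sums-of-squares approximate any continuous function whose values are positive semi-definite (PSD) matrices, but the known exact representations require non-degeneracy conditions such as strong convexity. We ask which kernels need no such condition. For $d\times d$ matrices in $p$ variables, with $p\ge2$ and $d\ge3$, a regular radial kernel represents every smooth PSD-valued function if and only if its spectral mass above frequency $R$ is at least of order $R^{-2}$. The representing operator is explicit, and the bound on its norm does not depend on $d$. In particular, Sobolev kernels of order $s\le p/2+1$ represent the Hessian of every smooth convex function, and this is sharp for $p\ge3$. We then determine when the squares can have Hölder continuous gradients. Among all $p,d\ge2$, this is always possible in exactly one case: $2\times2$ matrices in two variables.

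**Keywords:** sums of squares, PSD matrices, Sobolev kernels, convex functions, Fefferman–Phong decomposition

## 1 Introduction

Kernel sums-of-squares (SoS) replace a pointwise positivity constraint by a single positive operator. They were introduced for scalar functions by Marteau-Ferey et al. (2020) and applied to global optimization by Rudi et al. (2020). Muzellec, Bach and Rudi (2021) extended them to PSD-valued functions, and used them to impose convexity through an equality between a Hessian and a kernel SoS.

Such an equality is only as expressive as the range of the model. Muzellec et al. show that this range is dense, and that it contains the Hessians of smooth strongly convex functions. They conjecture that finer existence conditions hold. The gap matters, because an active convexity constraint produces singular Hessians. We put the condition on the kernel instead of the function: *which kernels represent every smooth PSD-valued function exactly?*

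Earlier work mostly concerns the regularity of finitely many squares. Smooth non-negative scalar functions are sums of squares of $C^{1,1}$ functions (Fefferman and Phong, 1978), but not always of $C^2$ functions (Bony et al., 2006). Smoother squares exist in one variable (Bony, 2005), or under second-order conditions at the zeros (Marteau-Ferey et al., 2022). For matrices, the square root of a $C^2$ PSD-valued function is locally Lipschitz (Freidlin, 1968; Phillips and Sarason, 1968). Korobenko and Sawyer (2021) obtain smoother squares under differential inequalities on the entries. They also give a $3\times3$ function of three variables that is not a finite sum of squares of $C^{1,\alpha}$ vector fields. For matrix polynomials, Fang and Fawzi (2021) give approximate representations on spheres, and Dritschel et al. (2026) give exact ones on compact surfaces, without degree bounds.

A kernel SoS may contain infinitely many squares, since its operator only has to be bounded. We show that this freedom removes all non-degeneracy conditions, up to a sharp limit on the smoothness of the kernel.

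**Contributions.** The first part of the paper concerns kernels.

1. We give an explicit representation of every smooth PSD-valued function, with a norm bound independent of the matrix size (Theorem 1). For the exponential kernel, positivity is only needed on the domain itself.
2. We show that the spectral condition used in this construction is necessary (Theorem 2).

The second part concerns the regularity of the squares.

3. We construct a smooth $2\times2$ function of three variables with no $C^1$ factorization, and obstructions for $3\times3$ functions of two variables (Theorem 3).
4. We prove that smooth PSD $2\times2$ functions of two variables are always finite sums of squares of $C^{1,1/11}$ vector fields (Theorem 4). To our knowledge, this is the first unconditional improvement on Lipschitz regularity for matrix functions of several variables.
5. We deduce the corresponding results for convex functions (Corollary 6).

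## 2 Background and Setting

### 2.1 Notation

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|$ for operator norms. The norm $\|F\|_{C^m}$ is the supremum of the operator norms of all derivatives of $F$ of order at most $m$ along unit vectors. The $\alpha$-Hölder seminorm is $[\cdot]_\alpha$. For a modulus of continuity $\omega$, a map $G$ is $C^{1,\omega}$ if $|\nabla G(x)-\nabla G(y)|\le K\omega(|x-y|)$ for some $K$. The Taylor polynomial of order $j$ at $x$ is $T_x^j$. Smooth means $C^\infty$.

### 2.2 Kernel Sums-of-Squares and Factors

Let $\mathcal X\subset\mathbb R^p$ be a bounded open set, which we may assume contains the origin. Let $k$ be a kernel on $\mathbb R^p$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. The model of Muzellec et al. is
$$F_A(x)=\Phi(x)^*A\,\Phi(x),$$
where $A$ is a bounded PSD operator on $\mathcal H^d$ and $\Phi(x)^*:\mathcal H^d\to\mathbb R^d$ is evaluation at $x$.

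**Definition.** The kernel is *$d$-exact* if every smooth PSD $d\times d$ function on $\mathbb R^p$ equals some $F_A$ on $\mathcal X$. It is *exact for Hessians* if this holds for the Hessian of every smooth convex function on $\mathbb R^p$.

A *factor* of $F$ is a map $G$ with values in $\mathcal L(\mathcal E,\mathbb R^d)$, for some Hilbert space $\mathcal E$, such that $F=GG^*$. Its rows are vectors of $\mathcal E$ with Gram matrix $F$. If $\mathcal E=\mathbb R^N$, then $F$ is the sum of the outer squares of the $N$ columns of $G$. The function $F_A$ has the factor
$$G(x)=\Phi(x)^*A^{1/2},\tag{1}$$
which is at least as regular as $\phi$.

### 2.3 Translation-Invariant Kernels

A continuous translation-invariant kernel has the form $k(x,y)=\int e^{i\langle\xi,x-y\rangle}d\mu(\xi)$. Its *spectral tail* is
$$\tau(R)=\mu\{\xi:|\xi|>R\}.$$
We call $k$ *regular* if $d\mu=S(|\xi|)\,d\xi$, where $S$ is positive, continuous and non-increasing, and
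$$0<\kappa_1\le S(2r)/S(r)\le\kappa_2<1\qquad(r\ge1).$$
In that case $\|f\|_{\mathcal H}^2$ is a constant multiple of $\int|\hat f(\xi)|^2S(|\xi|)^{-1}d\xi$. We fix an integer $m\ge2$ with $4^m\kappa_1>1$.

**Example (Sobolev kernels).** For $s>p/2$, the density $S(r)=(1+r^2)^{-s}$ gives $\mathcal H=H^s(\mathbb R^p)$. This kernel is regular, $\tau(R)$ is of order $R^{p-2s}$, and any integer $m\ge2$ with $m>s$ is admissible. The exponential kernel corresponds to $s=(p+1)/2$.

### 2.4 Classical Results on Sums of Squares

We use three published results.

**(FP)** Every $f\ge0$ on $\mathbb R^p$ with $\|f\|_{C^4}\le1$ equals $|g|^2$ for some $g:\mathbb R^p\to\mathbb R^{N_0}$ with $\|g\|_{C^{1,1}}\le C$. Here $N_0$ and $C$ depend only on $p$ (Fefferman and Phong, 1978; see Guan, 1997, for this form).

**(C)** Every PSD $2\times2$ matrix polynomial of degree at most two on $\mathbb R^2$ has an affine factor with six columns. This is the dehomogenized theorem of Calderón (1973) on biquadratic forms.

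**(N)** There is a PSD $3\times3$ matrix polynomial of degree two on $\mathbb R^2$ with no affine factor (dehomogenize the form of Choi, 1975). There is a convex quartic polynomial on $\mathbb R^3$ whose Hessian has no affine factor (Ahmadi and Parrilo, 2013, Theorem 5.1).

## 3 Exact Kernels

### 3.1 A Representation Without Non-Degeneracy

**Theorem 1 (Exact representation).** *Let $k$ be regular, and let $F$ be a symmetric $d\times d$ function of class $C^m$ on $\mathbb R^p$ with $\|F\|_{C^m}<\infty$. Assume one of the following:*

*(i) $\liminf_{R\to\infty}R^2\tau(R)>0$, and $F\succeq0$ on $\mathbb R^p$;*

*(ii) $\liminf_{R\to\infty}R\,\tau(R)>0$, and $F\succeq0$ on $\mathcal X$.*

*Then $F=F_A$ on $\mathcal X$ for some $A\succeq0$ with $\|A\|\le C\|F\|_{C^m}$. The constant $C$ depends only on $k$ and $m$.*

The proof is in Appendix A. It starts from the identity
$$F=\int_0^\infty\big(F(F+tI)^{-1}\big)^2\,dt.\tag{2}$$
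In case (i), positivity makes $F(F+tI)^{-1}$ smooth at scale $\sqrt t$, however the eigenvalues of $F$ cross or vanish. We cut this matrix into bumps, and choose their width so that the bumps for all $t$ together fit under the spectrum of $k$.

**Remark (Finite samples).** Compressing $A$ to the span of the features at $x_1,\dots,x_n$ preserves the values $F_A(x_i)$ and does not increase the norm. The sampled constraints $F(x_i)=\Psi_i^\top\mathbf B\Psi_i$ of Muzellec et al. can therefore be met with $0\preceq\mathbf B\preceq C\|F\|_{C^m}I$, uniformly in $n$, $d$ and the points.

### 3.2 Characterization

**Theorem 2 (Spectral criterion).** *Let $p\ge2$ and $d\ge3$. A regular kernel is $d$-exact if and only if*
$$\liminf_{R\to\infty}R^2\tau(R)>0.\tag{3}$$
*For $p\ge3$, it is exact for Hessians if and only if (3) holds. In both statements, (3) is necessary for every continuous translation-invariant kernel.*

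Sufficiency follows from Theorem 1(i), after multiplying $F$ by a non-negative cutoff equal to one on $\mathcal X$. Necessity is proved in Appendix B.2. If (3) fails, the factor (1) is almost affine along a sequence of scales, and we place copies of the polynomials in (N) at those scales.

## 4 Differentiable Sums-of-Squares

Theorem 2 does not cover $2\times2$ matrices, or kernels that are not translation invariant. By (1), both can be approached through the regularity of factors.

### 4.1 Obstructions

**Theorem 3.** *Let $\omega$ be a modulus of continuity. In each case below, some smooth PSD $d\times d$ function on $\mathbb R^p$ has no factor of the stated class on any neighborhood of the origin, even with infinitely many columns:*

*(i) $p\ge3$, $d\ge2$, and the class $C^1$;*

*(ii) $p\ge2$, $d\ge3$, and the class $C^{1,\omega}$;*

*(iii) $p\ge2$, $d\ge2$, and the class $C^{1,\omega}$, provided $\omega(r)=o(\sqrt r)$ as $r\to0$.*

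*In (ii) and (iii), if $d=p$, the function can be chosen to be the Hessian of a convex function.*

The proof is in Appendix B.3. The use of rescaled polynomials in (ii) follows the scalar argument of Bony et al. (2006). Parts (i) and (iii) need other mechanisms, because PSD quadratic $2\times2$ matrices have affine factors in any number of variables (Calderón, 1973).

A $C^1$ feature map is locally $C^{1,\omega}$ for some $\omega$. Hence **no kernel with a $C^1$ feature map is $d$-exact if $p,d\ge2$ and $(p,d)\ne(2,2)$.**

### 4.2 The Exceptional Case

**Theorem 4 ($2\times2$ matrices in the plane).** *There are absolute constants $N$ and $C$ such that every PSD $2\times2$ function $F$ of class $C^4$ on $\mathbb R^2$, with $\|F\|_{C^4}<\infty$, has a factor $G$ with $N$ columns and*
$$\|G\|_{C^{1,1/11}}^2\le C\|F\|_{C^4}.$$

The proof is in Appendix C. Around each point we grow a disc until it contains two points at which $F$ is very small compared with their distance. Inside the disc, $F$ is close enough to one quadratic that the affine factor from (C) can be corrected to an exact factor. The two points then force the affine factor to be almost constant in one direction. In the plane only one direction remains, and the derivative along it is determined up to rotation. The local factors can therefore be aligned and glued.

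Theorems 3 and 4 give a complete classification for $p,d\ge2$. Every smooth PSD-valued function has, locally, a $C^{1,\alpha}$ factor for some $\alpha>0$ if and only if $p=d=2$.

### 4.3 Consequences for Sobolev Kernels

**Corollary 5.** *Let $p,d\ge2$ and $(p,d)\ne(2,2)$. The Sobolev kernel of order $s$ is $d$-exact if and only if $s\le p/2+1$. For $p=d=2$, it is $2$-exact if $s\le2$, and is not if $s>5/2$.*

*Proof.* Condition (3) reads $s\le p/2+1$, so Theorem 1 gives the positive statements. For $0<\beta<1$ and $s>p/2+1+\beta$, we have $\int|\xi|^{2+2\beta}d\mu<\infty$, so $\phi$ is $C^{1,\beta}$. The negative statements follow from (1) and Theorem 3. ∎

**Remark (Positivity on $\mathcal X$ only).** Theorem 1(ii) applies for $s\le(p+1)/2$, and the exponential kernel is the last Sobolev kernel with this property. For larger $s$, the function $\sqrt{\operatorname{tr}F_A}=|G|$ is Hölder with exponent above $1/2$. This excludes $(1-|x|^2)I$ on the unit ball.

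**Remark (Finite trace is not enough).** Let $p\ge4$ and $d\ge3$. Take the planar function of Theorem 3(ii) with $\omega(r)=1/\log(e/r)$ for small $r$, and extend it as a constant in the other variables. No Sobolev kernel represents it with $\operatorname{tr}A<\infty$. Otherwise (1) would be a Hilbert-valued $H^s$ map with $s>p/2\ge2$. By Fubini's theorem and Sobolev embedding, it would be $C^{1,\beta}$ for some $\beta>0$ on almost every parallel plane, a contradiction.

## 5 Convex Functions with Sum-of-Squares Hessians

Applying Theorems 1–4 to Hessians, with a cutoff where needed, gives the following.

**Corollary 6.**

*(a) Let $p/2<s\le p/2+1$, and let $m\ge2$ be an integer with $m>s$. If $f$ is convex and $C^{m+2}$ near $\overline{\mathcal X}$, then $\nabla^2f$ is a kernel SoS on $\mathcal X$ for the Sobolev kernel of order $s$. For the exponential kernel, convexity is only needed on $\mathcal X$.*

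*(b) If $p\ge3$, no kernel with a $C^1$ feature map is exact for Hessians. In particular, the range of $s$ in (a) is optimal.*

*(c) If $p=2$, the Hessian of every $C^6$ convex function is locally a finite sum of squares of $C^{1,1/11}$ vector fields. This fails with any exponent above $1/2$, even for smooth functions.*

Part (a) answers the conjecture of Muzellec et al. for these kernels: strong convexity can be dropped altogether. Part (b) shows that it cannot simply be dropped for differentiable kernels.

Muzellec et al. also consider certifying convexity by writing $u^\top\nabla^2f(x)u$ as a scalar SoS in $(x,u)$. By (FP), this is always locally possible with $C^{1,1}$ squares when $f$ is smooth and convex. By Theorem 3(iii), the matrix certificate can fail to reach that regularity in every dimension $p\ge2$. The two certificates therefore differ once degenerate Hessians are allowed.

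## Conclusion and Future Work

For regular kernels with $p\ge2$ and $d\ge3$, exactness is decided by the spectral tail. The case $p=d=2$ is exceptional, and we leave two questions about it open. We only locate the best Hölder exponent of the gradient in $[1/11,1/2]$. We also do not decide exactness for Sobolev kernels with $2<s\le5/2$, since Theorem 4 does not give the Sobolev bounds this would require. Finally, our operators need not have finite trace, so using them in error bounds calls for an analysis of operator-norm regularization.

## Appendix A. Proof of Theorem 1

Normalize $\|F\|_{C^m}=1$. Constants depend only on $k$ and $m$. Let $\gamma=2$ in case (i) and $\gamma=1$ in case (ii).

**Step 1: choice of scales.** For $0<t\le1$, define $r(t)\ge1$ by $\tau(r(t))=t\,\tau(1)$. For $t\ge1$, let $r(t)=1$. The hypothesis on $\tau$ gives $r(t)^{-\gamma}\lesssim t$. So, for a small constant $\kappa>0$,
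$$h=h(t):=\kappa/r(t)\le\tfrac14\min(1,t)^{1/\gamma}.$$
Put $\delta_t=\min(1,1/t)$.

**Step 2: derivatives of the resolvent.** Within distance $2h$ of $\mathcal X$ we have $F+tI\succeq\frac t2I$. In case (ii) this holds because $F$ is 1-Lipschitz and $2h\le t/2$. On this neighborhood, set
$$W=(F+tI)^{-1/2},\qquad Z_t=FW^2=I-tW^2.$$
We claim that
$$\|W(\partial^\beta F)W\|\lesssim\delta_th^{-|\beta|}\qquad(1\le|\beta|\le m).$$
The left side is at most $2/t$, which suffices if $t\ge1$ or $|\beta|\ge\gamma$. There remains case (i) with $t\le1$ and $|\beta|=1$. By Taylor's formula,
$$0\preceq F(x\pm\sqrt t\,e_i)\preceq F(x)\pm\sqrt t\,\partial_iF(x)+tI.$$
Hence $\|W(\partial_iF)W\|\le t^{-1/2}\le h^{-1}$, which proves the claim.

For $\beta\ne0$, the derivative $\partial^\beta Z_t$ is a fixed linear combination of terms
$$tW\,\big(W(\partial^{\beta_1}F)W\big)\cdots\big(W(\partial^{\beta_n}F)W\big)\,W,\qquad \beta_1+\dots+\beta_n=\beta,\quad \beta_i\ne0.$$
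Also $t\|W\|^2\le2$ and $\|Z_t\|\le\min(3,2/t)$. Therefore
$$\|\partial^\beta Z_t\|\lesssim\delta_th^{-|\beta|}\qquad(|\beta|\le m).\tag{4}$$

**Step 3: a bounded operator.** Fix a smooth $\chi$ supported in $B(0,1/2)$ with $\int\chi^2=1$, and let $\chi_h=h^{-p/2}\chi(\cdot/h)$. Let $\mathcal E$ be the space of square-integrable $\mathbb R^d$-valued functions $v_t(y)$ on
$$\{(t,y):t>0,\ \operatorname{dist}(y,\mathcal X)<h(t)\}.$$
For $v\in\mathcal E$ supported in a compact range of $t$, define
$$w_t=Z_t\,(\chi_{h(t)}*v_t),\qquad Vv=\int_0^\infty w_t\,dt.$$
The convolution is supported within distance $3h/2$ of $\mathcal X$, so $w_t$ extends by zero. Young's inequality and (4) give $\|\partial^\beta w_t\|_{L^2}\lesssim\delta_th^{p/2-|\beta|}\|v_t\|_{L^2}$ for $|\beta|\le m$. In Fourier terms,
$$\int\frac{|\hat w_t(\xi)|^2}{J_t(\xi)}\,d\xi\lesssim\|v_t\|_{L^2}^2,\qquad J_t(\xi):=\frac{\delta_t^2\,r(t)^{-p}}{1+|\xi/r(t)|^{2m}}.\tag{5}$$
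For $t<1$, $|dt|$ is a constant multiple of $S(r)r^{p-1}dr$. Thus
$$\int_0^\infty J_t(\xi)\,dt\lesssim\int_1^\infty\frac{S(r)}{1+|\xi/r|^{2m}}\frac{dr}r+\frac1{1+|\xi|^{2m}}\lesssim S(|\xi|).\tag{6}$$
To check the last inequality for $|\xi|\ge1$, split the integral into dyadic intervals. The $n$-th interval above $|\xi|$ contributes $O(\kappa_2^nS(|\xi|))$. The $n$-th interval below contributes $O((4^m\kappa_1)^{-n}S(|\xi|))$. Both series converge, and $4^m\kappa_1>1$ also gives $|\xi|^{-2m}\lesssim S(|\xi|)$. For $|\xi|\le1$, both sides are of order one.

By Cauchy–Schwarz and (6),
$$\frac{|\widehat{Vv}(\xi)|^2}{S(|\xi|)}\lesssim\int_0^\infty\frac{|\hat w_t(\xi)|^2}{J_t(\xi)}\,dt.$$
Integrating and using (5), we see that $V$ extends to an operator $\mathcal E\to\mathcal H^d$ with $\|V\|\lesssim1$.

**Step 4: conclusion.** For $x\in\mathcal X$, the map $\Phi(x)^*V$ is integration against the square-integrable kernel $\chi_{h(t)}(x-y)Z_t(x)$. With $A=VV^*$, we obtain
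$$F_A(x)=\iint\chi_{h(t)}(x-y)^2Z_t(x)^2\,dy\,dt=\int_0^\infty Z_t(x)^2\,dt=F(x).$$
The last equality is (2). It follows by diagonalizing $F(x)$, since $\int_0^\infty\lambda^2(\lambda+t)^{-2}dt=\lambda$ for $\lambda\ge0$. ∎

## Appendix B. Obstructions: Proofs

### B.1 Two Lemmas

**Lemma 7.** *Let $(Q_r)_{0<r\le1}$ be PSD matrix polynomials on $\mathbb R^p$ with uniformly bounded degrees and coefficients. There are points $x_j\to0$ and numbers $b_j,c_j\in(0,1)$ with the following property. For every sequence $r_j\in(0,1]$, some smooth PSD function $F$ on $\mathbb R^p$ satisfies*
$$F(x)=c_jQ_{r_j}(x-x_j)\quad\text{on }B(x_j,b_j),\text{ for all }j.$$
*If the $Q_r$ are Hessians, $F$ can be chosen to be a Hessian.*

*Proof.* Let $n_i=(1,i,\dots,i^{p-1})$ for $1\le i\le2p-1$. Any $p$ of these vectors are independent. By compactness, there is $\kappa\in(0,1)$ such that each unit vector $e$ satisfies $|\langle n_i,e\rangle|\le1/\kappa$ for all $i$, and $|\langle n_i,e\rangle|\ge\kappa$ for at least $p$ indices.

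Set $x_j=2^{-j}e_1$, $\rho_j=\kappa2^{-j}/10$ and $b_j=\kappa^2\rho_j/2$. Let $\chi_j\ge0$ be rescaled cutoffs, equal to one on $B(x_j,\rho_j)$ and supported in the disjoint balls $B(x_j,2\rho_j)$. For $c_j\le2^{-j^2}$, the sum $\sum_jc_j\chi_jQ_{r_j}(\cdot-x_j)$ is smooth. This proves the first claim.

Now let $Q_r=\nabla^2q_r$, where $q_r$ has no affine part. Choose a smooth $\psi$ with $\psi''\ge0$ whose second derivative vanishes exactly on
$$\{0\}\cup\bigcup_j\,[2^{-j}-\kappa\rho_j/2,\ 2^{-j}+\kappa\rho_j/2].$$
The function $f_0(x)=\sum_i\psi(\langle n_i,x\rangle)$ is convex, and its Hessian vanishes on $B(x_j,b_j)$. At each point of the shell $\rho_j\le|x-x_j|\le2\rho_j$, at least $p$ indices satisfy
$$\kappa\rho_j\le|\langle n_i,x\rangle-2^{-j}|\le2^{-j}/5.$$
So $\nabla^2f_0$ is positive definite on this compact shell. After decreasing the $c_j$, independently of $(r_j)$, the smooth function $f_0+\sum_jc_j\chi_jq_{r_j}(\cdot-x_j)$ has a PSD Hessian on every shell. Elsewhere its Hessian is a sum of PSD terms. ∎

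**Lemma 8.** *Suppose a matrix polynomial $Q$ has factors $G_j$ on the unit ball, and $\sup|G_j-L_j|\to0$ there for some affine maps $L_j$. Then $Q$ has an affine factor.*

*Proof.* The $L_j$ are uniformly bounded on the ball. The Gram matrices of the $d(p+1)$ coefficient vectors of their rows therefore converge along a subsequence. The limit is the Gram matrix of the coefficients of an affine map $L$, and $LL^\top=\lim L_jL_j^*=Q$. ∎

### B.2 Proof of Necessity in Theorem 2

Let $Q$ be the appropriate matrix from (N), extended by dummy variables and zero entries. Apply Lemma 7 to $Q_r(x)=r^2Q(x/r)$, which is a Hessian whenever $Q$ is.

Suppose (3) fails. Put $\epsilon_j=\sqrt{c_j}/j$, and choose $R_j\ge1/b_j$ with $\tau(R_j)\le\epsilon_j^4R_j^{-2}$. Let $F$ be given by Lemma 7 for $r_j=\epsilon_j/R_j$. Assume $F=F_A$ on $\mathcal X$, and let $G$ be the map (1), which is defined and bounded on $\mathbb R^p$. Constants below do not depend on $j$.

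We have $|F(x_j)|\lesssim r_j^2$ and $|\nabla F(x_j)|\lesssim r_j$. Since $|G|^2=\operatorname{tr}F$ on $\mathcal X$, Taylor's formula gives, for large $j$,
$$|G(y)|\lesssim r_j+|y-x_j|\tag{7}$$
on a fixed ball around the origin. As $G$ is bounded, (7) holds on all of $\mathbb R^p$.

Let $\psi$ be an even Schwartz function with $0\le\hat\psi\le1$ and $\hat\psi=1$ on the unit ball. Put $\psi_j=R_j^p\psi(R_j\,\cdot)$. Then
$$\|\phi(x)-(\psi_j*\phi)(x)\|_{\mathcal H}^2=\int|1-\hat\psi(\xi/R_j)|^2d\mu(\xi)\le\tau(R_j),$$
so $|G-\psi_j*G|\lesssim\epsilon_jr_j$. By (7), on $B(x_j,r_j)$ we also have
$$|\nabla^2(\psi_j*G)|\lesssim R_j^2(r_j+R_j^{-1})\lesssim R_j.$$
Since $R_jr_j^2=\epsilon_jr_j$, the map $G$ is within $O(\epsilon_jr_j)$ of an affine map on this ball. Therefore
$$G_j(x)=\frac{G(x_j+r_jx)}{r_j\sqrt{c_j}}\tag{8}$$
is a factor of $Q$ on the unit ball, within $O(1/j)$ of an affine map. By Lemma 8, this contradicts (N). ∎

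### B.3 Proof of Theorem 3

Dummy variables and zero entries reduce each case to its smallest dimensions.

**(i)** Let $\epsilon=e^{-1/x_3^2}$ and $\tilde\epsilon=\operatorname{sign}(x_3)\,\epsilon$, both extended by zero at $x_3=0$. Define
$$F(x)=\begin{pmatrix}(x_1+\epsilon)^2+x_2^2&2\tilde\epsilon x_2\\2\tilde\epsilon x_2&(x_1-\epsilon)^2+x_2^2\end{pmatrix}.$$
This function is smooth. It is PSD because its diagonal is non-negative and $\det F=(x_1^2+x_2^2-\epsilon^2)^2$.

Suppose $F$ has a $C^1$ factor with rows $u,v$. For small $x_3\ne0$, let $x^\pm=(\pm\epsilon,0,x_3)$. Then $u(x^-)=0$ and $v(x^+)=0$. Differentiating $\langle u,v\rangle=2\tilde\epsilon x_2$ in $x_2$ at $x^+$ gives
$$\Big\langle\frac{u(x^+)-u(x^-)}{2\epsilon},\ \partial_2v(x^+)\Big\rangle=\operatorname{sign}(x_3).$$
As $x_3\to0$, the left side tends to $\langle\partial_1u(0),\partial_2v(0)\rangle$, while the right side has no limit.

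**(ii)** Use the family $Q_r$ of Appendix B.2. Choose $r_j<b_j$ with $\omega(r_j)/\sqrt{c_j}\to0$. If $F$ had a $C^{1,\omega}$ factor $G$, the maps (8) would be within $O(\omega(r_j)/\sqrt{c_j})$ of affine maps. By Lemma 8, this contradicts (N).

**(iii)** For $0<r\le1$, let
$$q_r(y,z)=\frac{z^4}{12}+\frac{(ry^2+r^3)z^2}2+\frac{y^6}{10}.$$
Its second derivatives are
$$\partial_z^2q_r=z^2+ry^2+r^3,\qquad\partial_y\partial_zq_r=2ryz,\qquad\partial_y^2q_r=rz^2+3y^4.$$
The determinant of the Hessian is at least $z^2(3y^4-3r^2y^2+r^4)\ge0$, so $q_r$ is convex. A matrix of similar shape, which is not a Hessian, appears in Quarez (2010, Example 3.1).

Suppose $\nabla^2q_r$ has a factor $G$ with $|\nabla G-\nabla G(0)|\le\delta\sqrt r$ on the closed ball of radius $r$, where $\delta\le1$. We show that $\delta\ge1/56$.

Let $u$ and $v$ be the rows for $z$ and $y$, respectively. We have $|u(0)|^2=r^3$ and $|u(\pm r,0)|^2=2r^3$. The parallelogram identity gives
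$$r^3+r^2|\partial_yu(0)|^2\le(\sqrt2+\delta)^2r^3.$$
Hence $|\partial_yu|\le(1+3\delta)\sqrt r$ on the ball. The same argument at $(0,\pm r)$ gives $|\partial_zu|\le4$. Moreover $|v(y,0)|=\sqrt3y^2$, and $|v(0,z)|=\sqrt r|z|$ gives $|\partial_zv(0)|=\sqrt r$.

Differentiating $\langle u,v\rangle=2ryz$ in $z$ shows that $\langle u(0),\partial_zv(0)\rangle=0$, and that at $(y,0)$,
$$2ry=\langle\partial_zu,v\rangle+\langle u,\partial_zv-\partial_zv(0)\rangle+\langle u-u(0),\partial_zv(0)\rangle.$$
Take $y=\theta r$ with $\theta=1/14$, and divide by $r^2$. We get
$$2\theta\le7\theta^2+\sqrt2\,\delta+(1+3\delta)\theta,$$
so $\delta\ge1/56$.

Now apply Lemma 7 to $Q_r=\nabla^2q_r$, with $r_j<b_j$ and $\omega(r_j)/\sqrt{c_jr_j}\to0$. A $C^{1,\omega}$ factor of $F$, translated by $x_j$ and divided by $\sqrt{c_j}$, would satisfy the assumption above with $\delta\to0$. This is a contradiction. ∎

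## Appendix C. Proof of Theorem 4

Put $\alpha=1/11$ and $\sigma=1+\alpha$. We may assume that $\|F\|_{C^4}\le1/2$ and $F\succeq\epsilon I$ for some $\epsilon>0$. All constants and numbers of columns will be absolute, so the general case follows from $F+\epsilon I$ by scaling and the Arzelà–Ascoli theorem.

By (FP), $\operatorname{tr}F=|g|^2$ with $\|g\|_{C^{1,1}}\lesssim1$. Thus
$$\lambda:=\sqrt{\operatorname{tr}F}=|g|$$
is Lipschitz and $\sqrt\epsilon\le\lambda\le1$. Every factor has $|G|=\lambda$, so it suffices to find one with $[\nabla G]_\alpha\lesssim1$.

We pad matrices with zero columns as needed. If $U,U'$ have the same size and at most three rows, there is an orthogonal matrix $O$ with
$$|UO-U'|\lesssim|UU^\top-U'U'^\top|^{1/2}.\tag{9}$$
This follows from polar decomposition and the $1/2$-Hölder continuity of the matrix square root.

### C.1 Gluing Local Factors

**Lemma 9.** *Let $\Omega\subset\mathbb R^2$ be open and convex. Let $\rho:\Omega\to(0,1]$ have Lipschitz constant $O(1)$ and positive infimum. For each $x\in\Omega$, let $P_x$ be an affine map and $G_x$ a factor of $F$ on $B_x=B(x,\rho(x))$, all with the same $O(1)$ number of columns. Assume:*

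*(G1) $|G_x-P_x|\lesssim\rho(x)^\sigma$ and $[\nabla G_x]_\alpha\lesssim1$ on $B_x$;*

*(G2) $|\nabla P_x-\nabla P_y|\lesssim|x-y|^\alpha$ for $x,y\in\Omega$, and $|P_x(x)-P_y(x)|\lesssim\rho(x)^\sigma$ for $y\in B_x\cap\Omega$.*

*Then $F$ has a factor $G$ on $\Omega$ with $O(1)$ columns, $[\nabla G]_\alpha\lesssim1$, and $|G(x)-P_x(x)|\lesssim\rho(x)^\sigma$.*

*Proof.* Fix a small $c>0$. The Whitney construction (Hörmander, 1983, Section 1.4) gives points $x_j\in\Omega$ and functions $\chi_j$ supported in $B(x_j,c\rho(x_j))$, with
$$\sum_j\chi_j^2=1\ \text{ on }\Omega,\qquad|\nabla^i\chi_j|\lesssim\rho(x_j)^{-i}\quad(i\le2).$$
The indices split into $O(1)$ classes, each with disjoint supports. Write $G_j=G_{x_j}$ and $\bar G=\sum_j\chi_j^2G_j$. Then
$$F=\bar G\bar G^\top+\sum_j\chi_j^2(G_j-\bar G)(G_j-\bar G)^\top.$$
We obtain a factor $G$ by placing beside $\bar G$ one block $\sum\chi_j(G_j-\bar G)$ for each class.

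Fix $x\in\Omega$, and let $D=B(x,c\rho(x))$. Only $O(1)$ supports meet $D$. For the corresponding indices, $\rho(x_j)$ is comparable to $\rho(x)$, $D\subset B_{x_j}$, and $x_j\in B_x$. By (G1), (G2) and interpolation, $E=G_j-P_x$ satisfies
$$|E|\lesssim\rho(x)^\sigma,\qquad|\nabla E|\lesssim\rho(x)^\alpha,\qquad[\nabla E]_\alpha\lesssim1\quad\text{on }D.$$
By Leibniz's rule, $G-P_x$ satisfies the same bounds on $D\cap\Omega$. This proves the Hölder bound for $|x-y|<c\max(\rho(x),\rho(y))$. For the other pairs,
$$|\nabla G(x)-\nabla G(y)|\lesssim\rho(x)^\alpha+|\nabla P_x-\nabla P_y|+\rho(y)^\alpha\lesssim|x-y|^\alpha.\qquad∎$$

### C.2 Correcting an Approximate Affine Factor

**Lemma 10.** *Let $y\in\mathbb R^2$ and $\ell=\lambda(y)^{11/9}$. Let $L$ be affine with six columns, with $|\nabla L|\lesssim1$ and $|F-LL^\top|\lesssim\ell^{2\sigma}$ on $B(y,\ell)$. Then, for an absolute $c>0$, $F$ has a factor $G$ on $B(y,c\ell)$ with $N_0+6$ columns, $|G-L|\lesssim\ell^\sigma$ and $[\nabla G]_\alpha\lesssim1$.*

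*Proof.* Let $\theta=\ell/\lambda(y)=\ell^{2\alpha}\le1$. Replace $F$ by $\ell^{-2}F(y+\ell\,\cdot)$ and $L$ by $\ell^{-1}L(y+\ell\,\cdot)$. It suffices to find a factor on $D=B(0,c)$ with
$$\|G-L\|_{C^{1,1}(D)}\lesssim\sqrt\theta.\tag{10}$$

Before rescaling, $|F|\lesssim\lambda(y)^2$ on $B(y,\lambda(y))$, and hence $|\nabla F|\lesssim\lambda(y)$ there by interpolation. After rescaling, we thus have
$$|\nabla^jF|\lesssim\theta^{j-2}\quad\text{on }B(0,1/\theta),\qquad j\le4.$$
Exchanging rows if necessary, $F_{11}\ge\theta^{-2}/4$ on $B(0,2c/\theta)$ for small $c$. The Schur complement $f=F_{22}-F_{12}^2/F_{11}\ge0$ obeys the same derivative bounds on that ball. Apply (FP) to a cutoff of $\theta^2f(\cdot/\theta)$. On $D$ this gives
$$f=|\eta|^2,\qquad|\nabla\eta|\lesssim1,\qquad\operatorname{Lip}(\nabla\eta)\lesssim\theta.$$

For any unit vector field $e$, and any $w\perp e$ with $|w|^2=f$, the rows
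$$u=\sqrt{F_{11}}\,e,\qquad v=\frac{F_{12}}{\sqrt{F_{11}}}\,e+w\tag{11}$$
form a factor of $F$. If $\theta$ is bounded below, a constant $e$ and $w=\eta$ already give (10). We therefore assume that $\theta$ is small.

The error $E=F-LL^\top$ is $O(\theta)$ on $D$, and so is $\nabla^3E=\nabla^3F$. Hence $\|E\|_{C^2(D)}\lesssim\theta$. Let $u_0,v_0$ be the rows of $L$. Then $|u_0|$ is of order $1/\theta$ and $|v_0|\lesssim1/\theta$. Put
$$e=u_0/|u_0|,\qquad w_0=v_0-\langle v_0,e\rangle e.$$
For $j\le2$ we have $|\nabla^je|\lesssim\theta^j$ and $|\nabla^jw_0|\lesssim\theta^{j-1}$.

The map $L$ has the form (11), with $F-E$ and $w_0$ in place of $F$ and $w$. The quantities $\sqrt{F_{11}}$, $F_{12}/\sqrt{F_{11}}$ and $f$ are smooth functions of the matrix, homogeneous of degree at most one. Since $\theta^2F$ is bounded in $C^2$ with first entry bounded below, each changes by $O(\theta)$ in $C^2(D)$ when $F$ is replaced by $F-E$. In particular,
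$$\big\|f-|w_0|^2\big\|_{C^2(D)}\lesssim\theta.$$
It remains to find $w\perp e$ with $|w|^2=f$ and $\|w-w_0\|_{C^{1,1}(D)}\lesssim\sqrt\theta$.

*Case 1: $|w_0|\ge1$ throughout $D$.* Take $w=\sqrt f\,w_0/|w_0|$. Then
$$w-w_0=(f-|w_0|^2)\,\frac{w_0}{|w_0|(\sqrt f+|w_0|)},$$
and the last fraction is bounded in $C^2(D)$.

*Case 2: $|w_0|<1$ somewhere in $D$.* Then $w_0$ and $\eta$ are bounded on $D$, and each is within $O(\theta)$ of an affine map in $C^{1,1}(D)$. Call these affine maps $w_1$ and $\eta_1$. Since $\langle w_0,e(0)\rangle=O(\theta)$, we may take $w_1$ with values in $e(0)^\perp$. We also regard $\eta$ and $\eta_1$ as taking values in this space.

The quadratics $|w_1|^2$ and $|\eta_1|^2$ differ by $O(\theta)$ on $D$. Their coefficients determine the $3\times3$ Gram matrices of the coefficient vectors of $w_1$ and $\eta_1$, which therefore also differ by $O(\theta)$. By (9), after applying a constant orthogonal map of $e(0)^\perp$ to $\eta$, we have $\|\eta-w_0\|_{C^{1,1}(D)}\lesssim\sqrt\theta$.

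Finally, let $w$ be the reflection of $\eta$ in the hyperplane orthogonal to $e(0)+e$:
$$w=\eta-\frac{\langle\eta,e\rangle}{1+\langle e(0),e\rangle}\,(e(0)+e).$$
Then $w\perp e$ and $|w|^2=f$. Since $\langle\eta,e\rangle=\langle\eta,e-e(0)\rangle$, we have $w-\eta=O(\theta)$ in $C^{1,1}(D)$. ∎

### C.3 Construction of the Factor

**Step 1: PSD quadratic models.** Let $f=|\eta|^2$ be as in (FP). There is an absolute $C_0>0$ such that, for all $x,y$,
$$\big|T_x^2f(y)-|T_x^1\eta(y)|^2\big|\le C_0\sqrt{f(x)}\,|y-x|^2.\tag{12}$$
Indeed, the difference is a polynomial of degree at most two in $y-x$, and it equals $2\langle\eta(x),\eta(y)-T_x^1\eta(y)\rangle+O(|y-x|^3)$. It is therefore a quadratic form with the stated bound.

Applying (12) to $t^\top Ft$ for every unit vector $t$ shows that
$$Q_x(y):=T_x^2F(y)+2C_0\lambda(x)|y-x|^2I\succeq C_0\lambda(x)|y-x|^2I.$$
We also have
$$|F(y)-Q_x(y)|\lesssim|y-x|^3+\lambda(x)|y-x|^2.\tag{13}$$
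The matrix $M(x):=\frac12\Delta Q_x=\frac12\Delta F(x)+4C_0\lambda(x)I$ is positive definite, bounded and Lipschitz in $x$. Applying (12) to $\operatorname{tr}F=|g|^2$ gives
$$0\le\operatorname{tr}M-|\nabla g|^2\le10C_0\lambda.\tag{14}$$
Viewing $g$ as a row vector, define the affine maps
$$P_x=\Sigma(x)\otimes T_x^1g,\qquad\Sigma=M^{1/2}/|M^{1/2}|,$$
where $\otimes$ is the Kronecker product.

**Step 2: the scale.** Call two distinct points $y_1,y_2$ a *low pair* if
$$\lambda(y_1)+\lambda(y_2)\le|y_1-y_2|^\sigma.$$
Let $\rho(x)$ be the infimum of $\max(|x-y_1|,|x-y_2|)$ over all low pairs. This function is 1-Lipschitz, and has positive infimum because $\lambda\ge\sqrt\epsilon$. Any two points at distance 2 form a low pair, so $\rho\le1$. We will apply Lemma 9 on $\mathbb R^2$ with the scale $\rho/2$.

**Step 3: a factor on $B(x,\rho/2)$.** Fix $x$ and write $\rho=\rho(x)$. Choose a low pair $y_1,y_2\in B(x,2\rho)$. Its existence shows that $\lambda\lesssim\rho$ on $B(x,3\rho)$.

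Let $x_*$ minimize $\lambda$ on the closure of $\Omega=B(x,\rho/2)$. By (C), $Q_{x_*}=LL^\top$ with $L$ affine, and
$$\sum_i\partial_iL\,\partial_iL^\top=M(x_*).$$
In particular, $|\nabla L|\lesssim1$. The closure of $\Omega$ contains no low pair, so $|y-x_*|^\sigma\le2\lambda(y)$ for $y\in\Omega$. Put $\ell(y)=\lambda(y)^{11/9}$. Both $\ell(y)$ and $\lambda(x_*)$ are at most $\lambda(y)^{1/\sigma}$. By (13), on $B(y,\ell(y))$ we get
$$|F-LL^\top|\lesssim\lambda(y)^{3/\sigma}=\lambda(y)^{11/4}\le\lambda(y)^{8/3}=\ell(y)^{2\sigma}.$$
Lemma 10 therefore applies at every $y\in\Omega$. Now use Lemma 9 on $\Omega$, with the Lipschitz scale $c\ell$ and with all affine maps equal to $L$. Since $\ell\lesssim\rho$ on $\Omega$, we obtain a factor $G_x$ satisfying
$$[\nabla G_x]_\alpha\lesssim1,\qquad|G_x-L|\lesssim\rho^\sigma\quad\text{on }\Omega.\tag{15}$$

**Step 4: alignment.** Let $e$ be the unit vector along $y_2-y_1$, and let $n$ be a unit normal to $e$. Taylor's formula for $g$ and the definition of a low pair give
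$$|g(y_1)|\lesssim\rho^\sigma,\qquad|\partial_eg(y_1)|\lesssim|y_1-y_2|^\alpha+|y_1-y_2|\lesssim\rho^\alpha.$$
Hence $\lambda\lesssim\rho^\sigma$ on the segment $\{y_1+te:|t|\le\rho\}$. On $B(x,3\rho)$ we have $|L|^2=\lambda^2+O(\rho^3)$ by (13), and $|P_x|=\lambda+O(\rho^2)$. Both affine maps are thus $O(\rho^\sigma)$ on the segment, so
$$|L(y_1)|+|P_x(y_1)|\lesssim\rho^\sigma,\qquad|\partial_eL|+|\partial_eP_x|\lesssim\rho^\alpha.\tag{16}$$
By (14),
$$\sum_i\partial_iP_x\,\partial_iP_x^\top=\frac{|\nabla g(x)|^2}{\operatorname{tr}M(x)}M(x)=M(x_*)+O(\rho).$$
Compute this sum and the corresponding sum for $L$ in the basis $(e,n)$. By (16),
$$|\partial_nL\,\partial_nL^\top-\partial_nP_x\,\partial_nP_x^\top|\lesssim\rho^{2\alpha}.$$
By (9), there is an orthogonal $O$ with $|\partial_nL\,O-\partial_nP_x|\lesssim\rho^\alpha$. Together with (16), this gives $|LO-P_x|\lesssim\rho^\sigma$ on $\Omega$. After replacing $G_x$ by $G_xO$, (15) yields (G1).

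**Step 5: compatibility.** By (14), $|\nabla g(x)|\le|M(x)^{1/2}|$. Therefore
$$|\Sigma(x)-\Sigma(y)|\,|\nabla g(x)|\le2|M(x)^{1/2}-M(y)^{1/2}|\lesssim|x-y|^{1/2}.\tag{17}$$
Since $\nabla g$ is bounded and Lipschitz, it follows that
$$|\nabla P_x-\nabla P_y|\lesssim\min(1,|x-y|^{1/2})\le|x-y|^\alpha.$$
Comparing $g(x)$ with $g(y_1)$ gives $|g(x)|\lesssim\rho|\nabla g(x)|+\rho^\sigma$. For $|x-y|\le\rho$, (17) then yields
$$|P_x(x)-P_y(x)|\le|\Sigma(x)-\Sigma(y)|\,|g(x)|+|g(x)-T_y^1g(x)|\lesssim\rho^{3/2}+\rho^\sigma+\rho^2\lesssim\rho^\sigma.$$
This is (G2). Lemma 9 gives a factor on $\mathbb R^2$ with $O(1)$ columns and $[\nabla G]_\alpha\lesssim1$. ∎
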